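\documentclass[journal,letterpaper,final,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\bs{\mathbf{s}}
\def\cA{\mathcal{A}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\Zm{Z_{\max}}
\title{A one-stage proof of $q$-ary polarization and its rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of \c Sa\c so\u glu, Telatar and Ar{\i}kan: Ar{\i}kan's transformation polarizes every discrete memoryless channel whose input alphabet has prime size, and at any rate below the symmetric capacity the resulting codes have block error probability at most $2^{-N^\beta}$, for each $\beta<1/2$ and all large block-lengths $N=2^n$. The usual proofs establish polarization first and its rate afterwards. Here both follow from one elementary lemma, which needs only the two one-step bounds on the Bhattacharyya parameter that are ordinarily used for the rate. Neither martingale convergence nor a strict entropy inequality is required. The same proof covers input alphabets of any finite size when the transformation includes a suitable random permutation.
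\end{abstract}
\begin{IEEEkeywords}
Bhattacharyya parameter, channel polarization, polar codes, rate of polarization.
\end{IEEEkeywords}

\section{Polarization and its rate}
\label{sec:intro}

Ar{\i}kan~\cite{Arikan} showed that polar codes achieve the symmetric capacity of binary input channels, and Ar{\i}kan and Telatar~\cite{AT} showed that their block error probability is eventually below $2^{-N^\beta}$ for every $\beta<1/2$. \c Sa\c so\u glu, Telatar and Ar{\i}kan~\cite{STA} extended both results to input alphabets of prime size and, with randomized transformations, to all finite input alphabets. This note gives a simpler, self-contained proof of those extensions. We begin with the construction and with the way it has been analyzed so far.

Let $W\colon\cX\to\cY$ be a discrete memoryless channel whose input alphabet is a group $(\cX,+)$ of order $q\geq2$. Let $X$ be a uniform input and $Y$ the output. The \emph{symmetric capacity} of $W$ is $I(W)=I(X;Y)$. Information and code rates are measured in $q$-ary units, so $I(W)\in[0,1]$. Take independent uniform letters $U_1,U_2$, send
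\begin{equation}
\label{eq:transform}
X_1=U_1+U_2,\qquad X_2=U_2
\end{equation}
over two independent copies of $W$, and call the outputs $Y_1,Y_2$. This defines two channels,
$$
W^-\colon U_1\to(Y_1,Y_2),\qquad W^+\colon U_2\to(Y_1,Y_2,U_1).
$$
Since $X_1,X_2$ are again independent and uniform, the chain rule gives
\begin{equation}
\label{eq:chain}
I(W^-)+I(W^+)=2I(W).
\end{equation}
Iterating $n$ times produces $N=2^n$ channels $W^\bs=(\dotsm(W^{s_1})^{s_2}\dotsm)^{s_n}$, indexed by $\bs\in\{-,+\}^n$. The transformation \emph{polarizes} $W$ if, for every $\delta>0$, the fraction of indices with $I(W^\bs)\in(\delta,1-\delta)$ tends to zero.

The corresponding encoder is a bijection from arrays $(U_\bs)$ to words of length $N$, and is the identity for $N=1$. It recursively encodes the letters with $s_1=-$ into a word $a$ and those with $s_1=+$ into a word $b$, and then sends the pairs $(a_j+b_j,b_j)$. If the $U_\bs$ are independent and uniform, then $a$ passes through $N/2$ independent copies of $W^-$ and, once $a$ is known, $b$ passes through $N/2$ independent copies of $W^+$. Order the indices lexicographically, with $-$ first. By induction, a receiver that knows the letters preceding $U_\bs$ sees $U_\bs$ through $W^\bs$.

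A \emph{polar code} places a uniform message on a set $\cA$ of indices and freezes the other letters to values known to the receiver. The successive cancellation decoder estimates each message letter in turn by the maximum-likelihood rule for $W^\bs$, treating its earlier estimates as correct. Write $P_e(W^\bs)$ for the error probability of this rule under a uniform input. At the decoder's first mistake the earlier estimates are indeed correct, so the union bound gives
\begin{equation}
\label{eq:union}
\Pr(\text{block error})\leq\sum_{\bs\in\cA}P_e(W^\bs)
\end{equation}
on average over the frozen values, and hence for some choice of them~\cite{Arikan}.

The standard analysis of the channels $W^\bs$ has two stages. The first proves polarization. In~\cite{STA} this is done by combining the martingale convergence theorem with a Borel--Cantelli argument. \c Sa\c so\u glu~\cite{Sasoglu} gave a more direct argument, which combines martingale convergence with a uniform lower bound on $I(W)-I(W^-)$ for channels that are not yet polarized. For binary inputs, Guruswami and Xia~\cite{GX} and Alsan and Telatar~\cite{Alsan} showed that a bound of this kind makes the convergence theorem unnecessary. The second stage proves that the good channels improve quickly. It introduces a Bhattacharyya parameter, which is squared by a plus step and grows by at most a constant factor in a minus step. The simplest treatment of this stage that we know is Tal's~\cite{Tal}, and it takes almost sure convergence of the parameter to $\{0,1\}$ as a hypothesis.

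Our observation is that the first stage can be omitted. The two one-step bounds already imply both polarization of the parameter and its rate:

\begin{lemma}
\label{lem:main}
Let $B_1,B_2,\dots$ be independent and uniform on $\{-,+\}$. For $n\geq0$, let $T_n\in[0,1]$ be a function of $B_1,\dots,B_n$. Suppose that, for some constant $K\geq1$,
\begin{itemize}
\item[(a)] $T_{n+1}\leq T_n^2$ if $B_{n+1}=+$,
\item[(b)] $T_{n+1}\leq KT_n$ if $B_{n+1}=-$.
\end{itemize}
Then, for all $0<\beta<1/2$ and $0<\eta<1$,
$$
\lim_{n\to\infty}\Pr\bigl(2^{-2^{\beta n}}<T_n\leq1-\eta\bigr)=0.
$$
\end{lemma}

\begin{proof}
Put $L_n=-\log_2T_n\in[0,\infty]$, $c=\log_2K$ and $\lambda=-\log_2(1-\eta)>0$. A plus step at least doubles $L_n$, and a minus step lowers it by at most $c$. The idea is to pay for all future minus steps in advance. Let $S_n$ count the pluses among $B_1,\dots,B_n$, and define the cost
$$
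C_n=c\sum_{k>n\colon B_k=-}2^{S_n-S_k}.
$$
It depends only on $B_{n+1},B_{n+2},\dots$, so it is independent of $L_n$, and its law does not depend on $n$. It is almost surely finite, since its mean is $c\sum_{j\geq0}\frac12(\frac34)^j=2c$. By its definition,
$$
C_{n+1}=2C_n\ \text{ if }B_{n+1}=+,\qquad C_{n+1}=C_n-c\ \text{ if }B_{n+1}=-.
$$
In particular $C_0=2^{-m}C_m$ when the first $m$ signs are pluses. Taking $m$ large, we get
\begin{equation}
\label{eq:cheap}
\Pr(C_0<\lambda)\geq2^{-m}\Pr(C_0<2^m\lambda)>0.
\end{equation}

The balance $D_n=L_n-C_n$ satisfies $D_{n+1}\geq2D_n$ at a plus step and $D_{n+1}\geq D_n$ at a minus step. That is, $2^{-S_n}D_n$ is nondecreasing. So on each sample path, either $D_n\leq0$ for all $n$, or there is $\gamma>0$ such that $D_n\geq\gamma2^{S_n}$ for all large $n$. Since $S_n/n\to1/2$ almost surely, with probability one only finitely many of the events $\{0<D_n<2^{\beta n}\}$ occur. Their probabilities therefore tend to zero. By independence,
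$$
\Pr(\lambda\leq L_n<2^{\beta n})\,\Pr(C_0<\lambda)
=\Pr(C_n<\lambda\leq L_n<2^{\beta n})
\leq\Pr(0<D_n<2^{\beta n})\to0.
$$
In view of~\eqref{eq:cheap}, this proves the lemma.
\end{proof}

\begin{remark}
The closest earlier argument is that of Hassani and Urbanke~\cite[Lemma~6]{HU}. They obtain the series $C_0$, written in terms of run lengths, by unrolling the recursion for $L_n$. They bound its upper tail in order to follow a process that is already near zero, and prove separately that the process gets there. What is added here is that $C_n$ can be arbitrarily \emph{small}, independently of the past, which makes the separate proof unnecessary. The use of a long run of pluses in~\eqref{eq:cheap} goes back to~\cite[Lemma~2]{STA}. One may view $C_n$ as a threshold for $L_n$ determined by the future signs; for such thresholds on the erasure channel, see~\cite{HAU}.
\end{remark}

\section{Polarization of $q$-ary input channels}
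\label{sec:qary}

To apply Lemma~\ref{lem:main} we need a parameter that obeys (a) and (b), and whose extreme values force $I(W)$ to be extreme. We use the Bhattacharyya parameters of~\cite{STA}. The two propositions below are known from that paper. We prove them afresh, working with posterior distributions as in~\cite{Sasoglu,MT}.

For a probability vector $p$ on $\cX$, let $h(p)\in[0,1]$ be its entropy. For $d\neq0$ put
\begin{equation}
\label{eq:zd}
z_d(p)=\sum_x\sqrt{p(x)p(x+d)}
=1-\frac12\sum_x\Bigl(\sqrt{p(x)}-\sqrt{p(x+d)}\Bigr)^2\in[0,1].
\end{equation}
Let $z(p)$ be the average of these $q-1$ numbers, so that
\begin{equation}
\label{eq:z}
(q-1)z(p)=\sum_{x\neq x'}\sqrt{p(x)p(x')}=\Bigl(\sum_x\sqrt{p(x)}\Bigr)^2-1.
\end{equation}
Let $P$ be the random vector $P(x)=\Pr(X=x\mid Y)$. Then $I(W)=1-E[h(P)]$, and we define
$$
Z_d(W)=E[z_d(P)],\qquad Z(W)=E[z(P)],\qquad \Zm(W)=\max_{d\neq0}Z_d(W).
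$$
Clearly $Z\leq\Zm\leq(q-1)Z$. If $x$ maximizes $p$, then $p(x+d)\leq\sqrt{p(x)p(x+d)}\leq z_d(p)$. Summing over $d\neq0$ and taking expectations at $p=P$ gives
\begin{equation}
\label{eq:pe}
P_e(W)\leq(q-1)Z(W).
\end{equation}

\begin{proposition}
\label{prop:step}
Under the transformation~\eqref{eq:transform}, $Z_d(W^+)=Z_d(W)^2$ for all $d\neq0$, and $Z(W^-)\leq(q+1)Z(W)$.
\end{proposition}

\begin{proof}
Let $P$ and $Q$ be the posteriors of $X_1$ given $Y_1$ and of $X_2$ given $Y_2$. They are independent and identically distributed. Given $(Y_1,Y_2)$, the pair $(U_1,U_2)$ equals $(u,v)$ with probability $P(u+v)Q(v)$. The posterior for $W^-$ is thus $r(u)=\sum_vP(u+v)Q(v)$. The posterior for $W^+$, when $U_1=u$, is $r_u(v)=P(u+v)Q(v)/r(u)$. Now
\begin{align}
\label{eq:plus}
\sum_{u\colon r(u)>0}r(u)z_d(r_u)&=\sum_{u,v}\sqrt{P(u+v)P(u+v+d)}\sqrt{Q(v)Q(v+d)}=z_d(P)z_d(Q),\\
\label{eq:minus}
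\sum_u\sqrt{r(u)}&\leq\sum_{u,v}\sqrt{P(u+v)Q(v)}=\sum_x\sqrt{P(x)}\,\sum_v\sqrt{Q(v)}.
\end{align}
The expectation of~\eqref{eq:plus} is the first claim. Squaring~\eqref{eq:minus}, taking expectations and using~\eqref{eq:z} gives
$$
1+(q-1)Z(W^-)\leq\bigl(1+(q-1)Z(W)\bigr)^2.
$$
The second claim follows because $Z(W)\leq1$.
\end{proof}

\begin{proposition}
\label{prop:ends}
For each $\epsilon>0$ there is $\eta\in(0,1)$ such that, for every channel $W$ with input alphabet $\cX$,
\begin{itemize}
\item[(i)] $Z(W)\leq\eta$ implies $I(W)\geq1-\epsilon$;
\item[(ii)] $Z(W)\geq1-\eta$ implies $I(W)\leq\epsilon$;
\item[(iii)] if $q$ is prime, $\Zm(W)\geq1-\eta$ implies $I(W)\leq\epsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $f,g$ be continuous $[0,1]$-valued functions of $p$ such that $f$ vanishes wherever $g$ does. On the compact set $\{f\geq\epsilon/2\}$ we have $g\geq\mu$ for some $\mu>0$. Hence $f\leq\epsilon/2+g/\mu$ everywhere, and $E[g(P)]\leq\epsilon\mu/2$ implies $E[f(P)]\leq\epsilon$.

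For (i), take $(f,g)=(h,z)$: if $z(p)=0$, then $p$ is a point mass by~\eqref{eq:z}. For (ii), take $(1-h,1-z)$: if $z(p)=1$, then by~\eqref{eq:zd} $p$ is invariant under all shifts, and so is uniform. For (iii), take $(1-h,1-z_d)$ for each $d\neq0$: if $z_d(p)=1$, then $p$ is invariant under the shift by $d$, which generates $\cX$ when $q$ is prime.
\end{proof}

\subsection{Input alphabets of prime size}

We can now prove the main result, which contains~\cite[Theorem~1]{STA}.

\begin{theorem}
\label{thm:prime}
Let $q$ be prime, let $W$ be a $q$-ary input discrete memoryless channel, and let $\delta,\beta\in(0,1/2)$. Under the transformation~\eqref{eq:transform}, the following hold as $N=2^n\to\infty$.
\begin{itemize}
\item[(i)] The fractions of indices $\bs$ with $I(W^\bs)\geq1-\delta$ and with $I(W^\bs)\leq\delta$ tend to $I(W)$ and $1-I(W)$, respectively. In particular, $W$ is polarized.
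\item[(ii)] The fraction of indices with $Z(W^\bs)\leq2^{-N^\beta}$ tends to $I(W)$.
\item[(iii)] For each $0<R<I(W)$ and all large $N$, there is a polar code of length $N$ and rate at least $R$ whose block error probability under successive cancellation decoding is at most $2^{-N^\beta}$.
\end{itemize}
\end{theorem}

\begin{proof}
With the signs of Lemma~\ref{lem:main}, put $W_n=W^{B_1,\dots,B_n}$, so that fractions of indices become probabilities. By Proposition~\ref{prop:step} and $Z\leq\Zm\leq(q-1)Z$, the process $T_n=\Zm(W_n)$ satisfies (a) and (b) with $K=q^2-1$.

Let $G_n$ be the event $Z(W_n)\leq2^{-N^\beta}$. Fix $\epsilon>0$, take $\eta$ from Proposition~\ref{prop:ends}, and let $n$ be so large that $2^{-N^\beta}\leq\eta$. On $G_n$ we have $I(W_n)\geq1-\epsilon$. Off $G_n$ we have $T_n>2^{-N^\beta}$. By Lemma~\ref{lem:main}, apart from an event of vanishing probability, this forces $T_n>1-\eta$, and then $I(W_n)\leq\epsilon$ by Proposition~\ref{prop:ends}(iii). Thus
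$$
I(W_n)-\mathbf{1}_{G_n}\to0\quad\text{in probability}.
$$
This difference is bounded, and $E[I(W_n)]=I(W)$ by~\eqref{eq:chain}. Hence $\Pr(G_n)\to I(W)$, and (i) and (ii) follow.

For (iii), let $\cA$ consist of the $\lceil NR\rceil$ indices with the smallest $Z(W^\bs)$, and fix $\beta'\in(\beta,1/2)$. By (ii), for large $N$ all of them have $Z(W^\bs)\leq2^{-N^{\beta'}}$. By~\eqref{eq:union} and~\eqref{eq:pe}, the block error probability is at most $(q-1)N2^{-N^{\beta'}}$, which is eventually below $2^{-N^\beta}$.
\end{proof}

\subsection{Input alphabets of any finite size}

Primality entered only through Proposition~\ref{prop:ends}(iii). For composite $q$, the transformation~\eqref{eq:transform} can fail to polarize. The remedy proposed in~\cite{STA} is to use
\begin{equation}
\label{eq:random}
X_1=U_1+U_2,\qquad X_2=\Pi(U_2),
\end{equation}
where $\Pi$ is a random permutation of $\cX$, independent of the inputs and included in the outputs of $W^-$ and $W^+$. The encoder uses an independent copy of $\Pi$ for each pair of letters it combines. A single condition covers all the distributions of $\Pi$ considered there.

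\begin{theorem}
\label{thm:any}
Let $(\cX,+)$ be any group of finite order $q\geq2$, and let $U$ be uniform on $\cX$ and independent of $\Pi$. Suppose that for every $d\neq0$ the set $\{\Pi(U),\Pi(U+d)\}$ is uniformly distributed over the two-element subsets of $\cX$. Then conclusions (i)--(iii) of Theorem~\ref{thm:prime} hold under the transformation~\eqref{eq:random}, for every discrete memoryless channel with input alphabet $\cX$.
\end{theorem}

\begin{proof}
For each value of $\Pi$ the map~\eqref{eq:random} is a bijection. So $\Pi$, $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent, and~\eqref{eq:chain} remains true. So does~\eqref{eq:union}, where the permutations are averaged over and then fixed along with the frozen values.

Relations~\eqref{eq:plus} and~\eqref{eq:minus} now hold with $Q\circ\Pi$ in place of $Q$. This leaves the right side of~\eqref{eq:minus} unchanged, so $Z(W^-)\leq(q+1)Z(W)$. For any fixed $p$, the hypothesis and~\eqref{eq:z} give
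$$
E[z_d(p\circ\Pi)]=q\,E\Bigl[\sqrt{p(\Pi(U))\,p(\Pi(U+d))}\Bigr]=z(p).
$$
Hence~\eqref{eq:plus} yields $Z_d(W^+)=Z_d(W)Z(W)$, and averaging over $d$ gives $Z(W^+)=Z(W)^2$. The proof of Theorem~\ref{thm:prime} now applies with $T_n=Z(W_n)$, using part (ii) of Proposition~\ref{prop:ends} in place of part (iii).
\end{proof}

\begin{example}
The hypothesis holds in the following three cases, which give Theorems~2, 3 and~4 of~\cite{STA}.
\begin{enumerate}
\item $\Pi$ is uniform over all permutations. This case is immediate.
\item $\Pi$ is uniform over the permutations fixing $0$. The set contains $0$ with probability $2/q$, as a uniform two-element set does. By symmetry, the sets containing $0$ are equally likely, and so are those avoiding it.
\item $\cX$ is a field and $\Pi(u)=\rho u$, with $\rho$ uniform over the nonzero elements. The set is $\{V,V+\rho d\}$, where $V=\rho U$ is uniform and independent of the uniform nonzero element $\rho d$.
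\end{enumerate}
In the last case the values $\rho$ and $-\rho$ give the same law for the set. It is therefore enough, as noted in~\cite{STA}, to draw $\rho$ uniformly from a system of representatives of the pairs $\{\rho,-\rho\}$.
\end{example}

\section{Further Remarks}

\subsection{What has been removed}

The shortest earlier route to Theorem~\ref{thm:prime} that we know combines~\cite{Sasoglu} with~\cite{Tal}. It too needs the one-step bounds on a Bhattacharyya parameter, and a comparison of that parameter with $I(W)$. In addition it needs a strict entropy inequality, the martingale convergence theorem, and a fast polarization lemma. Lemma~\ref{lem:main} replaces these three. Compared with~\cite{STA}, it replaces both the convergence lemma proved there and the rate theorem quoted there from~\cite{AT}. The only fact about the evolution of mutual information that we have used is the conservation law~\eqref{eq:chain}.

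Like the theorems of~\cite{STA}, our statements concern a fixed rate below $I(W)$. We do not obtain the stronger results of~\cite{GX,GV}, in which the block-length is polynomial in the reciprocal of the gap to capacity.

\subsection{A finer form of the rate}

In the proof of Lemma~\ref{lem:main}, the threshold $2^{\beta n}$ may be replaced by $2^{S_n}/n$. This threshold is independent of $C_n$ and is eventually below $\gamma2^{S_n}$ for every $\gamma>0$, and nothing else about it was used. It also tends to infinity almost surely, so the proof of Theorem~\ref{thm:prime}(ii) goes through. Let $w(\bs)$ denote the number of pluses in $\bs$. Under the hypotheses of either theorem, the fraction of indices with
$$
Z(W^\bs)\leq2^{-2^{w(\bs)}/n}
$$
therefore tends to $I(W)$. For symmetric binary input channels, estimates of this form are due to Hassani and Urbanke~\cite{HU}.

\begin{thebibliography}{11}

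\bibitem{Arikan}
E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

\bibitem{AT}
E.~Ar{\i}kan and E.~Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009, pp.~1493--1495.

\bibitem{STA}
E.~\c Sa\c so\u glu, E.~Telatar, and E.~Ar{\i}kan, ``Polarization for arbitrary discrete memoryless channels,'' arXiv:0908.0302, 2009.

\bibitem{Sasoglu}
E.~\c Sa\c so\u glu, ``An entropy inequality for $q$-ary random variables and its application to channel polarization,'' arXiv:1006.2006, 2010.

\bibitem{GX}
V.~Guruswami and P.~Xia, ``Polar codes: Speed of polarization and polynomial gap to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, pp.~3--16, 2015.

\bibitem{Alsan}
M.~Alsan and E.~Telatar, ``A simple proof of polarization and polarization for non-stationary memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~9, 2016.

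\bibitem{Tal}
I.~Tal, ``A simple proof of fast polarization,'' arXiv:1704.07179, 2017.

\bibitem{HU}
S.~H. Hassani and R.~Urbanke, ``On the scaling of polar codes: I. The behavior of polarized channels,'' arXiv:1001.2766, 2010.

\bibitem{HAU}
S.~H. Hassani, K.~Alishahi, and R.~Urbanke, ``On the scaling of polar codes: II. The behavior of un-polarized channels,'' arXiv:1002.3187, 2010.

\bibitem{MT}
R.~Mori and T.~Tanaka, ``Source and channel polarization over finite fields and Reed--Solomon matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2720--2736, 2014.

\bibitem{GV}
V.~Guruswami and A.~Velingker, ``An entropy sumset inequality and polynomially fast convergence to Shannon capacity over all alphabets,'' in \emph{Proc. 30th Conf. Computational Complexity}, 2015, pp.~42--57.

\end{thebibliography}
\end{document}
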